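# Best Policy Identification with a Changing Generative Model: How Many Samples Must Come from the Same MDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-policy identification in discounted Markov Decision Processes (MDPs) when the generative model changes from one batch of samples to the next, while its optimal policy does not. In a bandit such changes are harmless. In an MDP they are not, because the MDPs with a given optimal policy form a non-convex set. We determine how many samples $n$ per (state, action) pair a batch must contain. Let $H=1/(1-\gamma)$ be the horizon and $\Delta$ the minimum gap. The critical batch size is of order $\sqrt H\log(H/\Delta)$, which is $\sqrt H$ times shorter than a rollout. Below it, the number of batches needed is exponential in the number of states. Above it, that number is at most linear in the number of states, and we find its logarithm up to a constant factor. The main tool is a result on ordinary policy evaluation. With $n$ samples per state, the least worst-case bias is $\big(\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}\big)^n$ up to a factor polynomial in $n$ and $H$, for chains of any size, reversible or not.

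## 1 INTRODUCTION

In best-policy identification, a learner queries a simulator until it can name the optimal policy with prescribed confidence. The standard model assumes that one MDP answers all the queries. Data often come instead from many similar systems, such as patients, machines or randomized simulators, each of which is observed briefly. The most favourable such case is that all the systems have the same optimal policy.

For bandits this case presents no difficulty. An arm that is best in every instance is best on average, so the samples can be pooled. Al Marjani and Proutiere (2020, Section 4.1) showed that MDPs behave differently. They gave two MDPs with the same optimal policy whose average has another one, and used this example to explain why their lower-bound program is hard to solve.

The example also has a statistical meaning. If every sample comes from a fresh MDP, the learner sees only the average MDP, and can be misled forever. Some samples must therefore come from the same MDP. *How many?*

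A rollout gives a first answer. With about $H\log(H/\Delta)$ samples per pair, one can simulate a truncated trajectory of any policy within one MDP, and then average the returns across MDPs. The trajectory may spend all its time in one state, so this requirement looks unavoidable. We show that it can be avoided. Our contributions are as follows.

1. We prove a lower bound on the number of batches. If $n\le c\sqrt H\log(H/\Delta)$, it is exponential in the number $S$ of states, even when only one binary decision is in doubt.

2. We devise RRS (Rollouts with Recycled Samples), whose number of batches is linear in $S$ once $n\ge C\sqrt H\log(H/\Delta)$. Between this threshold and the rollout length, the optimal number of batches is $\exp(\Theta(H\log^2(H/\Delta)/n))$ when $S$ is a large enough polynomial in $H/\Delta$. We also find the exact constant in the threshold as $\Delta\to0$.

3. We determine the exponential rate of the minimax bias of policy evaluation. For large $H$ it is about $e^{-2n/\sqrt H}$, against $e^{-n/H}$ for rollouts. Up to polynomial factors, no chain is harder than a single self-loop.

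## 2 RELATED WORK

**Non-convexity.** The non-convexity found by Al Marjani and Proutiere (2020) has been treated as an obstacle to optimization. Ariu et al. (2025) address it for policy testing, and Kone and Jamieson (2026) use posterior sampling for policy identification. These works consider one fixed MDP.

**Heterogeneous MDPs.** Lazaric and Restelli (2011) and Jin et al. (2022) analyze methods that solve the average MDP, with an error that grows with the heterogeneity. Brunskill and Li (2013) and Kwon et al. (2022) assume a small number of distinct MDPs. Malik et al. (2021) study the query cost of generalization when the environments share an optimal policy. We restrict neither the number of MDPs nor their distance from each other. We know of no earlier study of the batch size in this setting.

**Bias of value estimates.** The plug-in estimator has a bias of order $1/n$, studied by Mannor et al. (2007) and Tang et al. (2021). The unbiased estimators of Grünewälder and Obermayer (2011) use complete trajectories, and hence unboundedly many samples per state. With $n$ samples per state, the best general guarantee we know is the bias $H\gamma^{n+1}$ of a truncated rollout.

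No polynomial of degree $n$ in the transition matrix improves on this: consider a directed path whose rewards start after step $n$. In particular, Chebyshev acceleration does not apply. The expectation of our estimator has degree $n$ in each *row* of the matrix, and a much larger total degree.

**Populations of coins.** The closest technical precedents are Tian et al. (2017) and Vinayak et al. (2019), who learn a population of coins from $n$ tosses of each. They use moment matching, and the second paper shows that the Chebyshev polynomial of degree $k$ has Bernstein coefficients at most $(n+1)e^{k^2/n}$. Our lower bound adapts this one-dimensional picture. The square root itself goes back to Newman and Rivlin (1976). The main new step is the upper bound, for which a chain has arbitrarily many interacting rows, each of arbitrary dimension. Other borrowed tools are credited where they are used.

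## 3 PRELIMINARIES AND NOTATION

### 3.1 Discounted MDPs

An MDP $\phi$ has a state space $\mathcal S$ of size $S$ and $A\ge2$ actions per state. A sample of the pair $(s,a)$ consists of a next state drawn from $p_\phi(s,a)$ and an independent reward in $[0,1]$. Policies are deterministic and stationary. We write $V^\pi_\phi$, $V^\star_\phi$ and $Q^\star_\phi$ for the usual value functions. Define
$$\Phi_\pi(\Delta)=\{\phi:\ V^\star_\phi(s)-Q^\star_\phi(s,a)\ge\Delta\ \text{ for all } s \text{ and } a\ne\pi(s)\}.$$

**Assumption 1.** $\gamma\in[1/2,1)$ and $0<\Delta\le\min(1/2,\,2^{-10}H)$.

### 3.2 Best-policy identification from batches

**Sampling.** A policy $\pi^\star$ is fixed and unknown. In round $i$, nature chooses a hidden MDP $\phi_i\in\Phi_{\pi^\star}(\Delta)$, possibly at random and depending on the past. The learner receives $n$ independent samples of every pair from $\phi_i$. A round is thus $n$ calls to the parallel sampler of Kearns and Singh (1999).

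**$\delta$-PC algorithms.** The learner knows $\gamma$ and $\Delta$. It stops after $\tau$ rounds and returns $\hat\pi$. It is $\delta$-PC if, for every $\pi^\star$ and every strategy of nature, $\tau<\infty$ almost surely and $\mathbb P[\hat\pi\ne\pi^\star]\le\delta$. We take $\delta\le1/4$, and denote by $N^\star(n,S)$ the least worst-case value of $\mathbb E[\tau]$ among $\delta$-PC algorithms.

**Critical batch size.** For fixed $\gamma,\Delta,A,\delta$, let $n_c$ be the smallest $n$ for which $N^\star(n,S)$ is bounded by a polynomial in $S$.

### 3.3 Additional notation

$C$ denotes a universal constant that may change from line to line. Let
$$\Lambda=\log\frac H\Delta,\qquad \rho=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}=e^{-\theta_0}.$$
Then $2/\sqrt H\le\theta_0\le2.5/\sqrt H<2$, $\cosh\theta_0=(2-\gamma)/\gamma$ and $\cosh(\theta_0/2)=\gamma^{-1/2}$.

For $u\in\mathbb C$, let $\chi(u)=|u|+|1-u|$. The parallelogram law gives
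$$\chi\Big(\frac{2+w+w^{-1}}4\Big)=\cosh\theta\le e^{\theta^2/2}\qquad\text{whenever }|w|=e^{\pm\theta}.\tag{1}$$
We also use A. A. Markov's inequality. On an interval of length $l$, a polynomial $Q$ of degree at most $D$ satisfies $\|Q'\|_\infty\le 2D^2\|Q\|_\infty/l$.

## 4 SAMPLE COMPLEXITY LOWER BOUND

All proofs are in the appendix.

**Theorem 1.**

(i) *If $H\rho^{n+1}\ge32\Delta$ and $S\ge4$, then*
$$N^\star(n,S)\ge\tfrac14\exp\big((S-3)\rho^{2n+2}/32\big).$$
*The first condition holds whenever $n<\sqrt H\Lambda/10$.*

(ii) *If $S\ge(H/\Delta)^4$, then for every $n$,*
$$\log N^\star(n,S)\ge\frac{H\Lambda^2}{200\,n}-4\Lambda.$$

In the hard MDPs, one action leads to many self-loops. The loop probabilities are redrawn in each round from one of two priors. The priors give different average values, and hence different optimal policies, but their low-order moments agree. Below the threshold, the learner can tell the two cases apart only through an event that is exponentially rare in $S$.

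An exponential number of rounds is also enough.

**Proposition 1.** *For $n\ge2$, $\ N^\star(n,S)\le C(2H)^{4S}(H/\Delta)^2\,(S\log A+\log(1/\delta))$.*

## 5 ALGORITHM

RRS evaluates each policy by rollouts within a batch. When a trajectory leaves a state more often than the batch allows, RRS reuses samples. Signed weights cancel most of the resulting bias.

### 5.1 Recycling the samples of one pair

Let $(W_{j,1},\dots,W_{j,j})$ be uniform on the simplex, as in the Bayesian bootstrap of Rubin (1981). For $1\le j\le d$, put
$$c_{d,j}=(-1)^{d-j}\binom{d+j-1}{j}\binom{d-1}{j-1},\qquad\text{so that}\quad\sum_j|c_{d,j}|\le8^d.$$
Weights of this kind appear in the spectral expansion of the coalescent (Tavaré, 1984).

Given points $y_1,\dots,y_d$, we imitate $k$ independent draws by the signed measure
$$\mathsf B_{d,k}(y_1,\dots,y_d)=\sum_{j=1}^dc_{d,j}\,\mathbb E_W\Big[\Big(\sum_{i\le j}W_{j,i}\,\delta_{y_i}\Big)^{\otimes k}\Big].$$
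To measure the error, let $Z_1,Z_2,\dots$ be independent copies of a complex random variable $Z$, and define
$$\bar Z_j=\sum_{i\le j}W_{j,i}Z_i,\qquad \mathcal E_{d,k}(Z)=\sum_{j=1}^dc_{d,j}\,\mathbb E[\bar Z_j^k]-(\mathbb EZ)^k.$$

**Lemma 1.** *Let $Z$ take finitely many values, all in the closed unit disc. Then $\mathcal E_{d,k}(Z)=0$ for $k<d$, and for all $k$ and all $\theta\ge0$,*
$$|\mathcal E_{d,k}(Z)|\le12k^4e^{-d\theta}\cosh^k\theta.$$

Taking $\theta=d/k$ gives the bound $12k^4e^{-d^2/(2k)}$. So about $\sqrt{k\log k}$ samples can stand in for $k$, whatever the size of the support. It is essential for what follows that $Z$ may be complex.

### 5.2 The value estimator

Fix a policy $\pi$, with transition matrix $P$, rows $p_x$ and mean rewards $r$. Let $Y_{x,1},\dots,Y_{x,n}$ be the next states sampled from $(x,\pi(x))$, and let $R_x$ be one reward sampled there.

For each $\ell$, we define a signed measure $\hat\mu_{x,\ell}$ on $\mathcal S^\ell$. It describes the successive exits from $x$ of a path that leaves $x$ exactly $\ell$ times.

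- If $\ell<n$, then $\hat\mu_{x,\ell}$ is the point mass at $(Y_{x,1},\dots,Y_{x,\ell})$.
- If $\ell\ge n$, choose $d=d_\ell\in\{1,\dots,n-1\}$ and put $b=\lfloor n/(d+1)\rfloor$. Write $\ell-1=kb+k'$ with $0\le k'<b$. Cut the first $db$ samples into $d$ blocks of length $b$, and set
$$\hat\mu_{x,\ell}=\mathsf B_{d,k}(\text{blocks})\otimes\delta_{(Y_{x,db+1},\dots,Y_{x,db+k'+1})}.$$

This uses at most $n$ samples. The last exit is always a sample that has not been used before.

For a path $\mathbf x=(x_0,\dots,x_t)$, let $\ell_x=\#\{i<t:x_i=x\}$, and let $\sigma_x\in\mathcal S^{\ell_x}$ list the states that follow these visits. Given a truncation length $L$, define
$$\hat v_t(s)=\sum_{\mathbf x:\,x_0=s}R_{x_t}\prod_{x\in\mathcal S}\hat\mu_{x,\ell_x}(\sigma_x),\qquad \hat V^\pi(s)=\sum_{t=0}^L\gamma^t\,\hat v_t(s).\tag{2}$$
If $n>L$, this is the return of an ordinary truncated rollout.

### 5.3 Stopping and decision rules

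> **Algorithm 1: RRS**
>
> **Input:** parameters $L$ and $(d_\ell)$ for which (2) has bias at most $\Delta/8$, and a bound $B$ on $|\hat V^\pi(s)|$.
>
> 1. Collect $N=\lceil128B^2\Delta^{-2}\log(2SA^S/\delta)\rceil$ batches.
> 2. For all $\pi$ and $s$, let $\bar V^\pi(s)$ be the average of (2) over the batches.
> 3. Return a policy $\hat\pi$ such that $\bar V^{\hat\pi}(s)\ge\max_\pi\bar V^\pi(s)-\Delta/2$ for all $s$. If there is none, return any policy.

## 6 SAMPLE COMPLEXITY ANALYSIS

The first two results concern one fixed MDP. Neither depends on $S$.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, $\lambda=\log(H/\varepsilon)$ and $n\ge C\sqrt H\lambda$. Take $L=\lceil H\log(2H/\varepsilon)\rceil$ and $d_\ell=\lceil C_1\lambda\ell/n\rceil$, where $C_1$ is a large universal constant. Then for every MDP, policy and state,*
$$|\mathbb E\hat V^\pi(s)-V^\pi(s)|\le\varepsilon\qquad\text{and}\qquad|\hat V^\pi(s)|\le H\exp(CH\lambda^2/n).$$

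The proof must combine the errors made at different states. We expand the bias over the set $J$ of states at which an error occurs. The BEST theorem and a Fourier integral then reduce each term to a product of $|J|$ one-state errors, to which Lemma 1 applies. A sparsification argument bounds the number of sets $J$ that matter independently of $S$.

A different choice of $d_\ell$ gives the best possible bias. Let $b^\star(n,S)$ be the infimum, over all estimators using $n$ samples per state, of the worst-case bias $|\mathbb E\hat V(s)-V(s)|$ over Markov reward processes with $S$ states.

**Theorem 3.** *For all $n\ge1$ and $S\ge2$,*
$$\tfrac14H\rho^{n+1}\le b^\star(n,S)\le(nH)^C\rho^n.$$
*The upper bound is achieved by an estimator whose absolute value is bounded in terms of $n$ and $H$ only.*

We now return to changing generative models.

**Theorem 4.** *RRS is $\delta$-PC. If $n\ge C\sqrt H\Lambda$, then with the parameters of Theorem 2 for $\varepsilon=\Delta/8$, it uses at most*
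$$C\,(H/\Delta)^2\exp(CH\Lambda^2/n)\,\big(S\log A+\log(1/\delta)\big)$$
*rounds.*

**Corollary 1.**

(i) *The critical batch size satisfies*
$$\Big\lfloor\frac{\Lambda-\log32}{\theta_0}\Big\rfloor\le n_c\le\Big\lceil\frac{\Lambda+C\log(H\Lambda)}{\theta_0}\Big\rceil.$$
*Hence $n_c=\Theta(\sqrt H\Lambda)$, and $n_c\sim\Lambda/\log(1/\rho)$ as $\Delta\to0$. For $n$ below the left-hand side, $N^\star$ is at least exponential in $S$. From the right-hand side on, it is at most linear in $S$.*

(ii) *Suppose that $S\ge(H/\Delta)^4$, and that $S$, $A$ and $1/\delta$ are at most polynomial in $H/\Delta$. Then*
$$\log N^\star(n,S)=\Theta(H\Lambda^2/n)\qquad\text{for }\ C\sqrt H\Lambda\le n\le H\Lambda/1600.$$

There are thus two scales. Batches of order $\sqrt H\Lambda$ remove the exponential dependence on the number of states. Batches of order $H\Lambda$ are necessary and sufficient for a cost that is also polynomial in $H/\Delta$.

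## 7 CONCLUSION

The non-convexity of the set of MDPs with a given optimal policy has a statistical price that bandits do not pay. We have determined this price as a function of the batch size. The threshold is set by the least bias of policy evaluation, whose exponential rate for arbitrary chains is that of a single self-loop.

Our guarantees are minimax and concern samples only. RRS sums over paths and enumerates policies, and we make no claim about its running time. We have not decided whether $N^\star(1,S)$ is always finite. It would also be interesting to find the problem-specific analogue of the characteristic time in this model.

## Appendix A: Lower bound

### A.1 Two priors

Let $v(p)=(1-\gamma)/(1-\gamma p)\in[0,1]$.

**Lemma 2.** *For every integer $k\ge1$, there are laws $\nu_+,\nu_-$ on $[0,1]$ and a number $\bar v\in[0,1]$ with the following properties.*

(a) *$\pm(\mathbb E_{\nu_\pm}v-\bar v)\ge\rho^k/4$.*

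(b) *Draw $p$ from $\nu_\pm$ and toss a $p$-coin $n$ times. The two laws of the tosses are equal if $k>n$. In all cases they are within $2e^{-k^2/(2n)}$ in total variation.*

*Proof.* Write $\oint$ for the average over the unit circle, and let
$$p(w)=\frac{2+w+w^{-1}}4,\qquad K(w)=\frac{1-\rho^2}{(1-\rho w)^2}.$$
The average of $|K|$ over the circle $|w|=e^{-\theta}$ is $(1-\rho^2)/(1-\rho^2e^{-2\theta})$. This is at most 1 for $\theta\ge0$, with equality at $\theta=0$. Also $\oint w^kK=0$. Hence $|K|\pm\operatorname{Re}(w^kK)$ are probability densities on the unit circle. Let $\nu_\pm$ be their images under $p(\cdot)$, and let $\bar v=\oint v(p(w))|K|$.

(a) On the unit circle, $1-\gamma p(w)=\frac\gamma2(\cosh\theta_0-\operatorname{Re}w)$. The Poisson kernel expansion gives $v(p(w))=\sqrt{1-\gamma}\sum_{i\in\mathbb Z}\rho^{|i|}w^i$. Therefore
$$\oint v\,w^kK=\sqrt{1-\gamma}\,(1-\rho^2)\sum_{i\ge0}(i+1)\rho^{k+2i}=\frac{\sqrt{1-\gamma}}{1-\rho^2}\,\rho^k\ge\frac{\rho^k}4.$$

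(b) The probability $Q(p)$ of any event about the tosses is a polynomial in $p$, and $|Q(p)|\le\chi(p)^n$ on $\mathbb C$. The two probabilities of the event differ by $2\operatorname{Re}\oint Q(p(w))w^kK(w)$. Move the contour to $|w|=e^{-\theta}$. By (1), the difference is at most $2e^{-k\theta}\cosh^n\theta$. Take $\theta=k/n$, or let $\theta\to\infty$ when $k>n$. ∎

### A.2 Proof of Theorem 1

Fix $k\ge1$ with $H\rho^k\ge32\Delta$, and $1\le M\le S-3$. We first prove
$$N^\star(n,S)\ge\frac14\Big[Me^{-k^2/(2n)}\mathbb 1\{k\le n\}+e^{-M\rho^{2k}/32}\Big]^{-1}.\tag{3}$$

**The MDPs.** The states are $s_0$, loop states $1,\dots,M$, and absorbing states $\top$ and $\bot$. Any further states are copies of $\bot$. Rewards are deterministic.

Loop $i$ stays put with probability $p_i$ and otherwise moves to $\bot$. Outside $s_0$, transitions do not depend on the action. There, action 1 pays 1 in the loops and in $\top$, and $1/2$ elsewhere. The other actions pay 0.

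In $s_0$, actions 1 and 2 pay $1/2$. Action 1 moves to a uniformly chosen loop. Action 2 moves to $\top$ with probability $\bar v$, and otherwise to $\bot$. The other actions pay 0 and move to $\bot$.

We have $V^\star(\top)=H$, $V^\star(\bot)=H/2$ and $V^\star(i)=\frac H2(1+v(p_i))$. So
$$Q^\star(s_0,1)-Q^\star(s_0,2)=\frac{\gamma H}2\Big(\frac1M\sum_iv(p_i)-\bar v\Big),$$
and all other gaps are at least $1/2$.

**Two strategies for nature.** In each round, independently, draw $(p_i)$ from $\nu_\pm^{\otimes M}$ conditioned on
$$\pm\Big(\frac1M\sum_iv(p_i)-\bar v\Big)\ge\rho^k/8.$$
The gap at $s_0$ is then at least $H\rho^k/32\ge\Delta$. Both strategies are therefore admissible, and their optimal policies differ.

By Lemma 2(a) and Hoeffding's inequality, each conditioning removes mass at most $e^{-M\rho^{2k}/32}$. With Lemma 2(b), the two laws of a batch are within $\beta$ in total variation, where $\beta$ is twice the bracket in (3).

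**Coupling.** Run a $\delta$-PC algorithm under both strategies, with the same internal randomness and with maximally coupled batches. Let $\tau$ be its stopping time under the first strategy. The outputs differ with probability at least $1-2\delta\ge1/2$. They can differ only if the batches differ in some round $i\le\tau$. The event $\{\tau\ge i\}$ is independent of round $i$, so this has probability at most $\beta\,\mathbb E\tau$. This proves (3).

**Conclusion.** Taking $k=n+1$ and $M=S-3$ gives the bound in (i).

The largest admissible $k$ is $k_0=\lfloor(\Lambda-\log32)/\theta_0\rfloor$. By Assumption 1, $\Lambda-\log32\ge\Lambda/2\ge\theta_0$. Hence
$$\sqrt H\Lambda/10\le k_0\le\sqrt H\Lambda/2,$$
which gives the last claim of (i).

For (ii), take $k=k_0$ and $M=\lceil(H/\Delta)^2k_0^2\rceil$. Then $M\rho^{2k_0}/32\ge k_0^2$. Since $k_0^2\le(H/\Delta)^2/8$, we also have $4(M+1)\le(H/\Delta)^4\le S$. Thus (3) gives $N^\star\ge(\Delta/H)^4e^{k_0^2/(2n)}$. ∎

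## Appendix B: Recycling at one state

### B.1 Reduction to one variable

Let $U_1=1$. For $j\ge2$, let $U_j$ have density $j(j-1)u(1-u)^{j-2}$ on $[0,1]$.

**Lemma 3.** *Let $Z$ be as in Lemma 1, and let $k\ge1$. There is a polynomial $f_k$ of degree at most $k$ such that*
$$f_k(0)=(\mathbb EZ)^k,\qquad\mathbb E[\bar Z_j^k]=\mathbb Ef_k(U_j)\ \text{ for all }j,\qquad|f_k(u)|\le\chi(u)^k\ \text{ on }\mathbb C.$$

The proof uses the standard gamma representation of Dirichlet means (see Pitman, 2018), and a fixed point of the kind used for subordination in free probability (Belinschi and Bercovici, 2007).

*Proof.* Keep the probabilities of the atoms of $Z$ fixed, and treat the vector $h$ of their values as a variable.

**Step 1: a fixed point.** Suppose that $\|h\|_\infty\chi(u)<1$, and choose $R$ with $\|h\|_\infty<R<1/\chi(u)$. For $|z|\le R$, put $\alpha=1-(1-u)z$ and
$$\Gamma(z)=\frac{\mathbb E[Z/(\alpha-uZ)]}{\mathbb E[1/(\alpha-uZ)]}.$$
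We claim that $\Gamma$ is well defined and that $|\Gamma(z)|\le\|h\|_\infty$. For $u=0$ this holds because $\Gamma=\mathbb EZ$.

For $u\ne0$, the Möbius map $y\mapsto1/(\alpha-uy)$ has no pole in the disc $|y|\le\|h\|_\infty$. It sends this disc onto a disc, which is convex. Hence
$$\mathbb E\frac1{\alpha-uZ}=\frac1{\alpha-uy_0}\ne0\qquad\text{for some }|y_0|\le\|h\|_\infty.$$
Since $y/(\alpha-uy)$ is an affine function of $1/(\alpha-uy)$, we get $\Gamma(z)=y_0$. This proves the claim.

By Rouché's theorem, $z-\Gamma(z)$ has exactly one zero $z_\star(u,h)$ in $|z|<R$, and this zero is simple. By the implicit function theorem, $z_\star$ is holomorphic on $\{\|h\|_\infty\chi(u)<1\}$. It satisfies $|z_\star|\le\|h\|_\infty$, $z_\star(0,h)=\mathbb EZ$ and
$$\mathbb E\,\frac1{1-(1-u)z_\star-uZ}=\frac1{1-z_\star}.\tag{4}$$
By uniqueness, $z_\star$ is real when $u$ and $h$ are real.

**Step 2: an identity.** We show that for $\|h\|_\infty<1$,
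$$\mathbb E\,\frac1{1-\bar Z_j}=\mathbb E\,\frac1{1-z_\star(U_j,h)}.\tag{5}$$
For $j=1$, this is (4) at $u=1$. Let $j\ge2$. Both sides are holomorphic in $h$, so we may assume that $h$ is real.

The function $\varphi(y)=\mathbb E[1/(1+y(1-Z))]$ decreases strictly from 1 to 0 on $[0,\infty)$. For $0<u<1$, equation (4) says that
$$\varphi^{-1}(1-u)=\frac u{(1-u)(1-z_\star(u,h))}.$$
Write $W_{j,i}=E_i/\Sigma$, where the $E_i$ are independent standard exponentials and $\Sigma=\sum_{i\le j}E_i$. Then $\Sigma$ is independent of $W$, and $\mathbb E[1/\Sigma]=1/(j-1)$. Therefore
$$\mathbb E\frac1{1-\bar Z_j}=(j-1)\,\mathbb E\frac1{\sum_iE_i(1-Z_i)}=(j-1)\int_0^\infty\varphi(y)^j\,dy.$$
By Fubini's theorem, the right-hand side equals $j(j-1)\int_0^1(1-u)^{j-1}\varphi^{-1}(1-u)\,du$. Substituting the formula for $\varphi^{-1}$ gives (5).

**Step 3: coefficients.** For $\|h\|_\infty\le1$ and $|\zeta|<1/\chi(u)$, expand
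$$\frac1{1-z_\star(u,\zeta h)}=1+\sum_{k\ge1}f_k(u)\zeta^k.$$
Each $f_k$ is entire, and $f_k(0)=(\mathbb EZ)^k$. Applying (5) to $\zeta h$ and comparing coefficients gives $\mathbb E[\bar Z_j^k]=\mathbb Ef_k(U_j)$.

The function $(1+z_\star)/(1-z_\star)=1+2\sum_kf_k(u)\zeta^k$ has positive real part. Carathéodory's inequality states that such a function on a disc of radius $R_0$ has $k$-th coefficient at most $2R_0^{-k}$ in modulus. Hence $|f_k(u)|\le\chi(u)^k$. By Liouville's theorem, $f_k$ is a polynomial of degree at most $k$. ∎

### B.2 Proof of Lemma 1

Let $\mathcal Lf=\sum_jc_{d,j}\mathbb Ef(U_j)-f(0)$. By Lemma 3, $\mathcal E_{d,k}(Z)=\mathcal Lf_k$, with $f_0=1$.

**$\mathcal L$ vanishes in degree less than $d$.** We have $\mathbb EU_j^i=(i+1)!\,j!/(j+i)!$. For $0\le i<d$, this gives
$$\sum_jc_{d,j}\,\mathbb EU_j^i=\frac{(i+1)!}{(d-1)!}\sum_{j=1}^d(-1)^{d-j}\binom{d-1}{j-1}\frac{(j+d-1)!}{(j+i)!}.$$
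The last sum is the $(d-1)$-th finite difference of a monic polynomial in $j$ of degree $d-1-i$. So the expression is 1 for $i=0$, and 0 for $1\le i<d$. This proves the first claim.

**$\mathcal L$ has moderate size.** The shifted Legendre polynomials
$$\tilde P_d(y)=\sum_j(-1)^{d-j}\binom dj\binom{d+j}jy^j$$
are bounded by 1 on $[0,1]$. Comparing coefficients shows that $G(y):=\sum_jc_{d,j}y^j$ equals $(\tilde P_d+\tilde P_{d-1})/2$. So $|G|\le1$ on $[0,1]$, and $|G'|\le2d^2$ there by Markov's inequality.

Since $\mathbb P[U_j>u]=(1-u)^j+ju(1-u)^{j-1}$, we obtain
$$|\mathcal Lf|=\Big|\int_0^1f'(u)\big[G(1-u)+uG'(1-u)\big]du\Big|\le3d^2\int_0^1|f'|.$$
For the Chebyshev polynomial $f(u)=T_i(2u-1)$, the right-hand side is $6d^2i$.

**Conclusion.** Write $f_k(u)=\sum_{i\le k}a_iT_i(2u-1)$. Under $u=(2+w+w^{-1})/4$, we have $T_i(2u-1)=(w^i+w^{-i})/2$. Cauchy's estimate on $|w|=e^\theta$, together with (1) and Lemma 3, gives $|a_i|\le2e^{-i\theta}\cosh^k\theta$. Hence
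$$|\mathcal Lf_k|\le\sum_{i=d}^k12d^2i\,e^{-i\theta}\cosh^k\theta\le12k^4e^{-d\theta}\cosh^k\theta.\qquad∎$$

## Appendix C: From one state to the whole chain

The last exit is an unused sample, so we can write
$$\mathbb E\hat\mu_{x,\ell}=p_x^{\otimes\ell}+e_{x,\ell}\otimes p_x.$$
Here $e_{x,\ell}$ is a signed measure on $(\operatorname{supp}p_x)^{\ell-1}$, and the second term is absent for $\ell<n$.

For $h:\mathcal S\to\mathbb C$, let $e_{x,\ell}[h]=\int h(y_1)\cdots h(y_{\ell-1})\,de_{x,\ell}$. With $d,b,k,k'$ as in Section 5.2,
$$e_{x,\ell}[h]=\mathcal E_{d,k}\big(h(Y_{x,1})\cdots h(Y_{x,b})\big)\,\langle p_x,h\rangle^{k'}.$$
Lemma 1 therefore gives
$$|e_{x,\ell}[h]|\le\eta_\ell:=12\ell^4\inf_{\theta\ge0}e^{-d\theta}\cosh^k\theta\qquad\text{whenever }\|h\|_\infty\le1.\tag{6}$$

The samples of different states are independent. Expanding the product in $\mathbb E\hat v_t(s)$ gives
$$\mathbb E\hat v_t(s)=(P^tr)(s)+\sum_{m\ge1}F_{t,m},\tag{7}$$
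where $F_{t,m}$ collects the terms in which exactly $m$ states carry the factor $e_{x,\ell}\otimes p_x$. It vanishes unless $m\le t/n$.

### C.1 Sparsification

The next lemma interpolates in $1/K$, as in the polynomial method of Chen et al. (2024).

**Lemma 4.** *Let $F$ be a real polynomial of total degree at most $D\ge1$ in the coordinates of finitely many probability vectors. If $|F|\le M$ whenever every vector has at most $16D^4$ atoms, then $|F|\le2M$ for all probability vectors.*

*Proof.* Replace each vector, independently, by the empirical law of $K$ draws from it. Expand each monomial as a sum over the indices of the draws, and group the terms according to which indices coincide. This shows that the expectation of $F$ is $Q(1/K)$, where $Q$ is a polynomial of degree at most $D$ and $Q(0)$ is the original value of $F$.

Let $K_0=4D^2$. By hypothesis, $|Q(1/K)|\le M$ for $K_0\le K\le K_0^2$. Every point of $[0,1/K_0]$ lies within $K_0^{-2}$ of one of these points $1/K$. On this interval, Markov's inequality gives $\|Q'\|_\infty\le K_0^2\|Q\|_\infty/2$. So $\|Q\|_\infty\le M+\|Q\|_\infty/2$. ∎

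### C.2 The errors multiply

**Lemma 5.** $\displaystyle|F_{t,m}|\le(2t)^{Cm}\max\Big\{\prod_{i=1}^m\eta_{\ell_i}:\ \ell_i\ge n,\ \sum_i\ell_i\le t\Big\}.$

*Proof.* **Step 1: excursions.** Write $F_{t,m}=\sum_{|J|=m}\sum_{\boldsymbol\ell}F_{J,\boldsymbol\ell}$. Here $J$ is the set of states that carry an error, and $\boldsymbol\ell=(\ell_x)_{x\in J}$ records their numbers of exits. Put $|\boldsymbol\ell|=\sum_x\ell_x\le t$.

Let $\nu_y$ be the law of the chain $(X_0,\dots,X_t)$ started at $y$. Let $\kappa$ be its first time in $J$, with $\kappa=\infty$ if there is none. For a variable $\zeta$, a state $x\in J$ and an end symbol $\dagger$, define
$$g_x(y)=\mathbb E_{\nu_y}\big[\zeta^\kappa\,\mathbb 1\{\kappa\le t,\ X_\kappa=x\}\big],\qquad g_\dagger(y)=\mathbb E_{\nu_y}\sum_{i=0}^{\kappa\wedge t}\zeta^i\,r(X_i).$$

A *skeleton* is a word $\xi_1\cdots\xi_{|\boldsymbol\ell|}\dagger$ in which each $x\in J$ occurs $\ell_x$ times. Let $\beta_{x,i}$ be the letter that follows the $i$-th occurrence of $x$. Cut each path at its exits from $J$. All other steps are weighted by $P$, so
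$$F_{J,\boldsymbol\ell}=[\zeta^{t-|\boldsymbol\ell|}]\sum_{\text{skeletons}}g_{\xi_1}(s)\prod_{x\in J}\int g_{\beta_{x,1}}\otimes\cdots\otimes g_{\beta_{x,\ell_x}}\;d(e_{x,\ell_x}\otimes p_x),\tag{8}$$
where $[\zeta^i]$ extracts a coefficient.

**Step 2: one term.** We bound (8) for arbitrary laws $\nu_y$ on $\mathcal S^{t+1}$.

We use the bijection behind the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951). Lists $(\beta_{x,i})$ come from a skeleton with first letter $\xi_1$, necessarily unique, if and only if both of the following hold:

- (a) in all the lists together, each $x\in J$ appears $\ell_x-\mathbb 1\{x=\xi_1\}$ times, and $\dagger$ appears once;
- (b) iterating the last-exit map $\mathsf T(x)=\beta_{x,\ell_x}$ leads from every $x\in J$ to $\dagger$.

Fix $\xi_1$ and a map $\mathsf T$ that satisfies (b) and takes the value $\dagger$ once. The other entries must lie in $J$. The only further constraint on them is the total number of occurrences of each letter. So the sum over these entries in (8) equals
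$$g_{\xi_1}(s)\prod_{x\in J}\langle p_x,g_{\mathsf T(x)}\rangle$$
times one coefficient of the following polynomial in $(z_x)_{x\in J}$:
$$\prod_{x\in J}e_{x,\ell_x}\Big[\sum_{x'\in J}z_{x'}g_{x'}\Big].$$

We extract coefficients by integrating over $|\zeta|=|z_x|=1$, as is done for local times by Brydges et al. (2007). On this torus, $\sum_{x\in J}|g_x(y)|\le1$ and $|g_\dagger(y)|\le t+1$. By (6), the polynomial is bounded there by $\prod_x\eta_{\ell_x}$.

Moreover $\sum_{\xi_1}|g_{\xi_1}(s)|\le1$. Choosing the preimage of $\dagger$ and then summing freely over the other values of $\mathsf T$ gives $\sum_{\mathsf T}\prod_x|\langle p_x,g_{\mathsf T(x)}\rangle|\le m(t+1)$. Hence
$$|F_{J,\boldsymbol\ell}|\le m(t+1)\prod_{x\in J}\eta_{\ell_x}.\tag{9}$$

**Step 3: counting the sets $J$.** The measure $\hat\mu_{x,\ell}$ uses at most $\ell$ samples. So $F_{t,m}$ is a polynomial of degree at most $t$ in $P$. By Lemma 4, at the cost of a factor 2 we may assume that every row of $P$ has at most $16t^4$ atoms.

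Now freeze $p_x$ and $e_{x,\ell}$ in (8). Then $F_{t,m}$ is a polynomial of degree at most $t+1$ in the laws $(\nu_y)_y$, which do not depend on $J$. At the cost of another factor 2, we may replace them by arbitrary laws with at most $16(t+1)^4$ atoms each. The bound (9) still holds for these laws.

Suppose that $F_{J,\boldsymbol\ell}\ne0$, and order $J$ by first occurrence in a skeleton with a nonzero contribution. The first state lies on a path in the support of $\nu_s$. Each later state lies on a path in the support of some $\nu_y$, where $y\in\operatorname{supp}p_x$ for an earlier state $x$. So at most $\big(m\cdot16t^4\cdot16(t+1)^5\big)^m$ sets $J$ contribute, each with at most $t^m$ vectors $\boldsymbol\ell$. Since $m\le t$, the lemma follows from (9). ∎

### C.3 Range of the estimator

**Lemma 6.** *If $8^{d_\ell}\le e^{a\ell}$ for $n\le\ell\le t$, where $a\ge0$, then $|\hat v_t(s)|\le(t+1)^{2t/n}e^{at}$.*

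*Proof.* The *profile* of a path is the set of pairs (time of first visit to $x$, $\ell_x$), over the states with $\ell_x\ge n$. It has at most $t/n$ elements, so there are at most $(t+1)^{2t/n}$ profiles.

Fix the data and a profile, and generate a random path as follows. When the path first reaches a state $x$, at time $i$, give $x$ a list of exits. If some pair $(i,\ell)$ is in the profile, draw the list from $|\hat\mu_{x,\ell}|/\|\hat\mu_{x,\ell}\|_1$. Otherwise use $(Y_{x,1},\dots,Y_{x,n})$. Follow the lists for $t$ steps, and abort if one runs out.

A path with the given profile is generated with probability $\prod_x|\hat\mu_{x,\ell_x}(\sigma_x)|/\|\hat\mu_{x,\ell_x}\|_1$. These probabilities sum to at most 1. Also $\prod_x\|\hat\mu_{x,\ell_x}\|_1\le\prod_{x:\ell_x\ge n}8^{d_{\ell_x}}\le e^{at}$. So each profile contributes at most $e^{at}$ to $|\hat v_t(s)|$. ∎

## Appendix D: Bias of the estimator

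### D.1 Proof of Theorem 2

The blocks trade degree against the size of the weights, as in Servedio et al. (2012).

We have $L\le2H\lambda$ and $\log(2L)\le3\lambda$. Truncation at $L$ changes the value by at most $H\gamma^{L+1}\le\varepsilon/2$.

Let $n\le\ell\le L$ and $d=d_\ell$. If $n^2\ge8C_1H\lambda^2$, then $d\le2C_1\lambda\ell/n\le n/2$, so this choice of $d$ is allowed. Next, $b\ge n/(4d)$, and hence $k\le4d\ell/n$. Taking $\theta=d/k$ in (6) gives
$$\eta_\ell\le12L^4e^{-d^2/(2k)}\le12L^4e^{-dn/(8\ell)}\le12L^4e^{-C_1\lambda/8}.$$

For $C_1$ large enough, Lemma 5 then gives $|F_{t,m}|\le e^{-3\lambda m}$ for all $t\le L$. So $\sum_m|F_{t,m}|\le\varepsilon/(2H)$. By (7), the bias is at most $\varepsilon$.

Finally, Lemma 6 applies with $a=5C_1\lambda/n$. It gives $|\hat V^\pi(s)|\le H\exp(C\lambda L/n)\le H\exp(CH\lambda^2/n)$. ∎

### D.2 Proof of Theorem 3

**Lower bound.** Consider a state with reward 1 that stays put with probability $p$, and otherwise moves to an absorbing state with reward 0. Its value is $Hv(p)$. Apply Lemma 2 with $k=n+1$. Every estimator has the same mean under the two priors, while the mean values differ by at least $H\rho^{n+1}/2$. So the bias is at least $H\rho^{n+1}/4$ for some $p$.

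**Upper bound.** The zero estimator has bias at most $H$. Since $\rho>1/6$, this settles $n=1$.

For $n\ge2$, take $d_\ell=d=n-1$, so that $b=1$ and $k=\ell-1$. Take $L=\lceil4Hn\rceil$, so that $\gamma^{L/2}\le\rho^n$. The truncation error is at most $H\rho^n$. Lemma 6 bounds the range in terms of $n$ and $H$.

*Terms with $m\ge2$.* Taking $\theta=\theta_0/2$ in (6) gives $\eta_\ell\le12\ell^4\rho^{d/2}\gamma^{-\ell/2}$. By Lemma 5, for $t\le L$,
$$\gamma^t|F_{t,m}|\le\gamma^{t/2}\omega^m,\qquad\text{where }\omega=(2L)^C\rho^{d/2}.$$
If $\omega\le1/2$, these terms sum to at most $4H\omega^2\le(nH)^C\rho^n$. If $\omega>1/2$, we use the zero estimator instead, whose bias is at most $H\le4H\omega^2$.

*Terms with $m=1$.* Lemma 5, with $\theta=0$ in (6), gives $|F_{t,1}|\le(2t)^C$. Hence
$$\sum_{t>L}\gamma^t|F_{t,1}|\le H^C\gamma^{L/2}\le H^C\rho^n,$$
and it suffices to bound the sum over all $t\ge0$.

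For $J=\{x\}$, the only skeleton is $x\cdots x\dagger$. Define $g_x$ and $g_\dagger=g_{\dagger,x}$ as in Lemma 5, now with $\zeta=\gamma$ and infinite trajectories. The series below converge absolutely, because $\|e_{x,\ell}\|_1\le8^d+1$. Summing (8) gives
$$\sum_{t\ge0}\gamma^tF_{t,1}=\sum_xg_x(s)\,\gamma\langle p_x,g_{\dagger,x}\rangle\sum_{k\ge d}\mathcal E_{d,k}(Z_x),\qquad Z_x=\gamma g_x(Y_{x,1})\in[0,\gamma].$$
We have $0\le g_{\dagger,x}\le H$. Also $\sum_xg_x(s)\le H$, since distinct states are first hit at distinct times.

It remains to bound the inner sum for a variable $Z\in[0,\gamma]$. The terms with $k<d$ vanish, so this sum equals
$$\sum_jc_{d,j}\,\mathbb E\frac1{1-\bar Z_j}-\frac1{1-\mathbb EZ}.$$
Put $Z'=2Z/\gamma-1\in[-1,1]$. Then $1-Z=(1-\gamma/2)(1-Z'/\cosh\theta_0)$, and the expression becomes
$$(1-\gamma/2)^{-1}\sum_k(\cosh\theta_0)^{-k}\,\mathcal E_{d,k}(Z').$$

Apply Lemma 1 with $\theta=(1-1/d)\theta_0$. By convexity of $\log\cosh$,
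$$\frac{\cosh\theta}{\cosh\theta_0}\le(\cosh\theta_0)^{-1/d}\le e^{-1/(dH)}.$$
The inner sum is therefore at most $24\rho^{d-1}\sum_kk^4e^{-k/(dH)}\le(nH)^C\rho^n$ in absolute value. ∎

## Appendix E: Sample complexity

### E.1 Proof of Theorem 4

Given the past and $\phi_i$, the estimate from round $i$ lies in $[-B,B]$, and its mean is within $\Delta/8$ of $V^\pi_{\phi_i}(s)$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\Big|\bar V^\pi(s)-\frac1N\sum_{i=1}^NV^\pi_{\phi_i}(s)\Big|<\frac\Delta4\qquad\text{for all }\pi\text{ and }s.$$

On this event $\pi^\star$ passes the test in step 3. If $\pi(s)\ne\pi^\star(s)$, then in every round
$$V^\pi_{\phi_i}(s)\le Q^\star_{\phi_i}(s,\pi(s))\le V^{\pi^\star}_{\phi_i}(s)-\Delta,$$
so $\pi$ fails the test. Hence RRS is $\delta$-PC. The bound on $N$ follows from Theorem 2, because $\lambda=\Lambda+\log8\le2\Lambda$. ∎

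### E.2 Proof of Corollary 1

(i) The lower bound is Theorem 1(i). For the upper bound, let $n=\lceil(\Lambda+C_2\log(H\Lambda))/\theta_0\rceil$. Then $n\le(1+C_2)H\Lambda$, and for $C_2$ large enough,
$$(nH)^C\rho^n\le\big((1+C_2)H^2\Lambda\big)^C(H\Lambda)^{-C_2}\,\frac\Delta H\le\frac\Delta8.$$
Run RRS with the estimator of Theorem 3. Its bound $B$ does not depend on $S$, so $N$ is at most linear in $S$. Larger batches can be cut down to this size.

(ii) In the stated range, $4\Lambda\le H\Lambda^2/(400n)$. The claim follows from Theorem 1(ii) and Theorem 4. ∎

### E.3 Proof of Proposition 1

We use determinantal weights, as in Dereziński and Mahoney (2019). Let $D^\pi=\det(I-\gamma P^\pi)$. This determinant is positive, and the eigenvalues of $I-\gamma P^\pi$ have modulus in $[1/H,2]$. So $H^{-S}\le D^\pi\le2^S$.

By Cramer's rule, $D^\pi$ and $D^\pi V^\pi(s)$ are both determinants whose row $x$ is affine in the transition probabilities and mean reward of $(x,\pi(x))$. For $j=1,2$, let $D_j^\pi$ and $V_j^\pi$ be computed in the empirical MDP built from the $j$-th sample of every pair. The rows are independent, so $D_j^\pi$ and $D_j^\pi V_j^\pi(s)$ are unbiased.

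For each ordered pair $\pi\ne\pi'$, fix a state $s$ at which the two policies differ. The statistic
$$D_1^\pi D_2^{\pi'}\big(V_1^\pi(s)-V_2^{\pi'}(s)\big)$$
is bounded by $4^SH$ in absolute value. Its mean is $D^\pi D^{\pi'}(V^\pi(s)-V^{\pi'}(s))$. In every round, this mean is at least $H^{-2S}\Delta$ if $\pi=\pi^\star$, and at most $-H^{-2S}\Delta$ if $\pi'=\pi^\star$.

Average each statistic over the stated number of rounds, and return a policy $\pi$ whose averages against all $\pi'$ are positive. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the only such policy is $\pi^\star$. ∎
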